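\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Decompounding bounded summands\\ when the count never equals one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the density of $\xi$ from $n$ copies of $X=\xi_1+\dots+\xi_N$, where the count $N\ge2$ is unobserved and has a known law. The density is supported in a known interval $[a,b]$, and its characteristic function is bounded by a large constant times $(1+|u|)^{-1-\beta}$. No lower bound on this function is assumed. Let $N$ be bounded. If its values have a common divisor greater than one, as for constant $N$, the minimax mean squared error at the worst point has order $(\log n)^{-2\beta}$. Otherwise it has order $(\log n\,\log\log n)^{-2\beta}$ for $a<0<b$ and $((\log n)^2/\log\log n)^{-2\beta}$ for $a=0$, while for $a>0$ it is polynomial, with an exponent of order $a/b$. The lower bounds extend to all counts with finite mean, and hold even for characteristic functions without real zeros. For unbounded counts with finite mean and no common divisor, the rate is polynomial when $0<a<b<2a$. A count from queueing theory shows that the factor $2$ cannot be increased.

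\medskip
\noindent\textit{Keywords:} decompounding, grouped data, minimax lower bounds, entire functions, Picard's theorem.
\end{abstract}

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be independent copies of a random variable $\xi$ with density $p_\xi$, let $N$ be a positive integer-valued random variable independent of them, and put
\begin{equation}\label{model}
X=\sum_{k=1}^N\xi_k .
\end{equation}
In decompounding one estimates $p_\xi$ from independent copies $X_1,\dots,X_n$ of $X$. The law of $N$ is known, but its realisations are not recorded. The characteristic functions of $X$ and $\xi$ are linked by
\[
\phi_X(u)=G(\phi_\xi(u)),\qquad G(z)=\sum_{k\ge1}\pp_kz^k,\qquad \pp_k=\Prob(N=k).
\]
Poisson sums were studied by \citet{BG} and \citet{vEGS}, among others. For positive summands and general counts with $\pp_1>0$, \citet{BP} inverted $G$ as a power series. \citet{BMP} inverted $G$ along the empirical characteristic function. For $\pp_1>0$, and under conditions on the inverse, they obtained the pointwise rate $n^{-2\beta/(1+2\beta)}$ when $\phi_\xi(u)=O(|u|^{-1-\beta})$, together with a matching lower bound. They proposed the case $\pp_1=0$ for further study, and treated it only for constant $N$.

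When $\pp_1=0$, the origin is a critical point of $G$. Since $\phi_\xi(u)\to0$, several branches of $G^{-1}$ compete at all high frequencies. The rates known to us concern constant $N$, that is, grouped data; see \citet{Meister1}, \citet{DK} and \citet{BMP}. In these papers the branch is selected by assuming that $\phi_\xi$ is positive, or by using a lower bound for $|\phi_\xi|$. Some restriction is needed, because the law of a sum need not determine the law of the summand \citep{PU}. We assume instead that $\xi$ is bounded. Then $\phi_\xi$ is entire and the model is identifiable. Bounded support was used for a similar purpose in deconvolution by \citet{Meister2}.

\medskip
\textit{Contribution.} We show how far the rates can be improved when $\pp_1=0$, and find that constant counts are not representative. Let $N\ge2$ be bounded, let $d$ be the greatest common divisor of its values, and let $\xi\in[a,b]$. Over a sufficiently large ball of the above smoothness class, the minimax mean squared error at the worst point behaves as follows.
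\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
count & support & order of the minimax risk\\
\hline
$d>1$ & any & $(\log n)^{-2\beta}$\\
$d=1$ & $a<0<b$ & $(\log n\,\log\log n)^{-2\beta}$\\
$d=1$ & $a=0$ & $\bigl((\log n)^2/\log\log n\bigr)^{-2\beta}$\\
$d=1$ & $a>0$ & between $n^{-Ca/b}$ and $n^{-ca/b}$\\
\hline
\end{tabular}
\end{center}
Here $c,C>0$ depend only on $\beta$ and the largest value of $N$. The first line is the simplest and serves as a benchmark; our main results are the other three. For instance, take summands in $[1,100]$. Sums of two terms allow only a logarithmic rate. If one percent of the sums contain a third term, the rate becomes polynomial, although we are not told which sums these are. For unbounded counts with finite mean, $d=1$ and $a>0$, we find the largest range of ratios $b/a$ in which two coprime smallest values of $N$ guarantee a polynomial rate, leaving only its endpoint undecided.

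The upper bounds for bounded $N$ rest on the geometry of the curve $G(z_1)=G(z_2)$. Applying Picard's theorem to this curve is a standard method in the theory of uniqueness polynomials, which concerns exact entire or meromorphic solutions of $G(F)=G(H)$; see \citet{YH}, \citet{Fujimoto} and \citet{Pakovich}. We need a quantitative statement about approximate solutions. The lower bounds start from the mechanism of the known non-uniqueness examples for constant $N$, one of which is given by \citet{BMP}: a high-frequency part of $\phi_\xi$ is multiplied by a root of unity. For $d=1$ this rotation has to be replaced by a nonlinear map, which enlarges the support. The three rates express the cost of keeping the support inside $[a,b]$.

\medskip
\textit{Structure.} Section~\ref{sec:main} introduces the estimator. The stability bound is stated in Subsection~\ref{sec:stab} and illustrated in Subsection~\ref{sec:ex}, and the upper and lower bounds for the risk follow in Subsection~\ref{sec:rates}. Section~\ref{sec:unb} deals with unbounded counts, and Section~\ref{sec:disc} lists what remains open. All theorems are proved in Section~\ref{sec:proofs}, using auxiliary facts from the two appendices.

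\section{Main results}\label{sec:main}

Put $S=\{k:\pp_k>0\}$, $m=\min S$ and $d=\gcd S$. Throughout the paper,
\[
m\ge2,\qquad \E[N]<\infty,\qquad I=[a,b],\quad a<b,\quad |a|\le b .
\]
The last condition can always be arranged by changing the sign of $\xi$. For integrable $f$ we write $\phi_f(u)=\int e^{\ii ux}f(x)\,dx$. Given $\beta,M>0$, let $\CC_I(\beta,M)$ be the set of probability densities $p$ that vanish outside $I$ and satisfy
\[
|\phi_p(u)|\le M(1+|u|)^{-1-\beta},\qquad u\in\R .
\]
This is the class of \citet{BMP} with a support constraint. We assume that it is non-empty, and use the continuous versions of its elements. The minimax risks at a point and at the worst point are
\[
\RR_n(x)=\inf_{\widehat p}\sup_{p_\xi\in\CC_I(\beta,M)}\E\bigl[(\widehat p(x)-p_\xi(x))^2\bigr],\qquad
\RR_n=\inf_{\widehat p}\sup_{p_\xi\in\CC_I(\beta,M)}\sup_{x\in\R}\E\bigl[(\widehat p(x)-p_\xi(x))^2\bigr].
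\]
Clearly $\RR_n(x)\le\RR_n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to large $n$ (or large $L$, below). Unless stated otherwise, constants may depend on $\beta$, $M$, $I$, the law of $N$, and the point $x$ if one is fixed. The open disc with centre $z$ and radius $R$ is $\D(z,R)$.

To avoid choosing a branch of $G^{-1}$, we use a minimum distance estimator. Let $\widehat\phi_X(u)=n^{-1}\sum_{k=1}^ne^{\ii uX_k}$ and
\[
\Delta_n(p)=\sup_{|u|\le n}\bigl|G(\phi_p(u))-\widehat\phi_X(u)\bigr| .
\]
Fix a sequence $(p^{(j)})$ in $\CC_I(\beta,M)$ whose characteristic functions are uniformly dense among those of the class. Let $\widehat p_\xi$ be its first element such that
\begin{equation}\label{est}
\Delta_n(\widehat p_\xi)\le\inf_j\Delta_n(p^{(j)})+1/n .
\end{equation}
All upper bounds below are attained by this estimator.

For $f,g\in\CC_I(\beta,M)$ we always write $F=\phi_f$, $H=\phi_g$ and $D=F-H$. These are entire functions. We call the pair $(f,g)$ \emph{$L$-close} if
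\[
\sup_{u\in\R}|G(F(u))-G(H(u))|\le e^{-L}.
\]

\begin{lemma}\label{lem:red}
Let $L=\frac14\log n$. Uniformly in $p_\xi\in\CC_I(\beta,M)$ and $x\in\R$,
\[
\E\bigl[(\widehat p_\xi(x)-p_\xi(x))^2\bigr]\lesssim\sup_{(f,g)\ L\text{-close}}|f(x)-g(x)|^2+\frac1n .
\]
Moreover, if $U\ge1$ and $|D|\lesssim U^{-1-\beta}$ on $(0,U)$, then $\|f-g\|_\infty\lesssim U^{-\beta}$.
\end{lemma}

\begin{proof}
We have $\E|X|\le b\,\E[N]$. By Markov's inequality, $\widehat\phi_X-\phi_X$ is $2n$-Lipschitz outside an event of probability $O(1/n)$. Hoeffding's inequality on a grid of mesh $n^{-2}$ then gives $\Delta_n(p_\xi)\le n^{-1/3}$ with probability $1-O(1/n)$. On this event, $|G(\phi_{\widehat p_\xi})-G(\phi_\xi)|$ is at most $2n^{-1/3}+1/n$ on $[-n,n]$ and at most $2M/n$ elsewhere, so $(\widehat p_\xi,p_\xi)$ is $L$-close. The densities in the class are uniformly bounded, and the first claim follows. The second follows from Fourier inversion and $|D(-u)|=|D(u)|$.
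\end{proof}

\subsection{Stability bounds}\label{sec:stab}

At distance $y$ from the real axis, a difference of two characteristic functions can be exponentially large in $y$. For $d=1$ and an $L$-close pair, this growth cannot begin before $y$ is of order $L$. We take $b=1$ here, since rescaling $\xi$ only changes $M$.

\begin{theorem}\label{thm:strip}
Let $N$ be bounded, $K=\max S$, $b=1$ and $R=L/(24K^2)$. For all sufficiently large $L$, every $L$-close pair has the following properties.
\begin{enumerate}
\item[(i)] $|D|\le e^{-R}$ on $\D(0,R)$.
\item[(ii)] If $d=1$, then $|D|\le1$ on the whole strip $|\Im z|\le R/8$.
\end{enumerate}
\end{theorem}

\subsection{Examples}\label{sec:ex}

The factorisation of $G(z_1)-G(z_2)$ explains the role of $d$.

\begin{example}
If $N=2$, then $G(z_1)-G(z_2)=(z_1-z_2)(z_1+z_2)$. The wrong branch is a line, and the relation $H\approx-F$ does not restrict the growth of $F$.
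\end{example}

\begin{example}
Let $\pp_2=p$ and $\pp_3=q=1-p$, where $0<p<1$. Then
\[
G(z_1)-G(z_2)=(z_1-z_2)\bigl(p(z_1+z_2)+q(z_1^2+z_1z_2+z_2^2)\bigr).
\]
The wrong branch is now a conic, which can be written as $\lambda_1\lambda_2=1$ with complex affine functions $\lambda_1,\lambda_2$. While $(F,H)$ stays near it, $\lambda_1(F,H)$ has no zeros and hence has a holomorphic logarithm. This is a strong restriction on a function of exponential type.
\end{example}

\begin{example}\label{ex:geom}
Let $\pp_k=pq^{k-2}$ for $k\ge2$, with $p,q$ as above. Then $G(z)=pz^2/(1-qz)$ and
\begin{equation}\label{geom}
(1-qz_1)(1-qz_2)\bigl(G(z_1)-G(z_2)\bigr)=\frac pq\,(z_1-z_2)\bigl(1-(1-qz_1)(1-qz_2)\bigr).
\end{equation}
The wrong branch is again a conic. Although this geometric count is unbounded, Theorems~\ref{thm:strip} and~\ref{thm:upper} hold for it with $K=3$; see Remark~\ref{rem:geom}.
\end{example}

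\subsection{Minimax rates of convergence}\label{sec:rates}

Put $\vartheta=2\beta/(1+\beta)$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $N$ be bounded, $K=\max S$ and $c_K=1/(1536K^2)$.
\begin{enumerate}
\item[(i)] For every $d$, we have $\RR_n\lesssim(\log n)^{-2\beta}$.
\item[(ii)] If $d=1$ and $a<0$, then $\RR_n\lesssim(\log n\,\log\log n)^{-2\beta}$.
\item[(iii)] If $d=1$ and $a=0$, then $\RR_n\lesssim\bigl((\log n)^2/\log\log n\bigr)^{-2\beta}$.
\item[(iv)] If $d=1$ and $a>0$, then $\RR_n\lesssim n^{-c_K\vartheta a/b}$.
\item[(v)] If $d=1$, then $\RR_n(x)\lesssim n^{-c_K\vartheta|x|/b}$ for every fixed $x\in I\setminus\{0\}$.
\end{enumerate}
\end{theorem}

By (v), the logarithms in (ii) and (iii) are caused by the origin alone. The next theorem shows that (i)--(iii) give the exact order in the first three lines of the table. It also shows that (iv), and (v) at positive interior points, are sharp up to the factor $c_K$ in the exponent. The count need not be bounded here.

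\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant $M_0=M_0(\beta,I)$ such that the following holds for $M\ge M_0$.
\begin{enumerate}
\item[(i)] If $d>1$, then $\RR_n(x)\gtrsim(\log n)^{-2\beta}$ for every fixed $x\in(a,b)$.
\item[(ii)] If $a<0$, then $\RR_n(0)\gtrsim(\log n\,\log\log n)^{-2\beta}$.
\item[(iii)] If $a=0$, then $\RR_n\gtrsim\bigl((\log n)^2/\log\log n\bigr)^{-2\beta}$.
\item[(iv)] If $a>0$, then $\RR_n\gtrsim n^{-\vartheta a/b}$.
\item[(v)] For every fixed $x$ with $\max(a,0)<x<b$, we have $\RR_n(x)\gtrsim n^{-\vartheta x/b}$.
\end{enumerate}
These bounds remain valid if the class is restricted to densities with
\begin{equation}\label{zerofree}
\phi_\xi(u)\,G'(\phi_\xi(u))\ne0\qquad\text{for all }u\in\R .
\end{equation}
\end{theorem}

\begin{remark}
Condition~\eqref{zerofree} is the invertibility assumption of \citet{BMP}. For $N=m$ they give the rate $n^{-2\beta/(\beta+2m(\beta+1))}$, and their proof uses a lower bound of order $|u|^{-1-\beta}$ for $|\phi_\xi(u)|$. Part (i) shows that the mere absence of zeros cannot replace this bound. No estimator then has a uniform polynomial rate, even for bounded summands.
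\end{remark}

\section{The case of unbounded $N$}\label{sec:unb}

Example~\ref{ex:geom} might suggest that Theorem~\ref{thm:upper} holds for all counts with light tails. This is false. If $N$ is not constant, let $m'$ be the second smallest element of $S$, and put $r=m'-m+1\ge2$.

\begin{theorem}\label{thm:unb}
\begin{enumerate}
\item[(i)] If $a>0$, then $\RR_n\lesssim(\log n)^{-2\beta}$.
\item[(ii)] If $d=1$ and $0<a<b<ra$, then $\RR_n\lesssim n^{-c}$ for some $c>0$.
\item[(iii)] For all coprime integers $2\le m<m'$ there is a count $N$ with a finite exponential moment, with smallest values $m,m'$ and hence $d=1$, such that $\RR_n\gtrsim(\log n)^{-2\beta}$ whenever $b>ra$ and $M\ge M_0$. This includes all intervals with $a\le0$, and remains true under~\eqref{zerofree}.
\end{enumerate}
\end{theorem}

The count in (iii) is the total number of leaves of $m$ independent subcritical Galton--Watson trees in which each vertex has $0$ or $r$ children. For $m=2$ and $m'=3$, it has the law of the number of customers served in a busy period of a stable M/M/1 queue that starts with two customers. For this count and $a>0$, the risk is polynomial if $b<2a$ and has exact order $(\log n)^{-2\beta}$ if $b>2a$. The geometric count of Example~\ref{ex:geom} takes the same values $2,3,4,\dots$, yet gives a polynomial rate for all $0<a<b$.

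\section{Discussion}\label{sec:disc}

For bounded summands and a bounded count $N\ge2$, the type of the rate is determined by the greatest common divisor of the values of $N$ and by the position of the origin relative to $I$. For unbounded counts, the probabilities $\pp_k$ matter as well.

We have not found the exact exponent in the polynomial regime. Our bounds determine it up to a factor depending on $K$, and $c_K$ has not been optimised. The boundary case $b=ra$ of Theorem~\ref{thm:unb} is open, as is a description of all counts that behave like those in part (iii). Finally, the estimator~\eqref{est} uses $\beta$, $M$ and $I$, and is not designed for computation. An adaptive and computable procedure with the same rates would be of interest.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:strip}}

Factor $G(z_1)-G(z_2)=Q_0Q_1\cdots Q_J$ into irreducible polynomials over $\C$, with $Q_0=z_1-z_2$. There are at most $K$ factors. Their homogeneous parts of top degree multiply to $\pp_K(z_1^K-z_2^K)$. Hence the top part of $Q_j$ is a constant times a product of $\deg Q_j$ distinct forms $z_1-\omega z_2$ with $\omega^K=1$. In particular,
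\begin{equation}\label{proper}
|Q_j(z_1,z_2)|\le1\quad\Longrightarrow\quad |z_2|\le C(1+|z_1|)\ \text{ and }\ |z_1|\le C(1+|z_2|).
\end{equation}

\begin{lemma}\label{lem:curve}
Let $j\ge1$. Then $Q_j(1,1)\ne0$. If $d=1$ and $Q_j(0,0)=0$, then one of the following holds.
\begin{enumerate}
\item[(a)] $Q_j$ is a constant multiple of $\lambda_1\lambda_2-1$, where $\lambda_1-1$ and $\lambda_2-1$ are linearly independent linear forms.
\item[(b)] All entire solutions $(A,B)$ of $Q_j(A,B)=0$ are constant.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $\prod_{j\ge1}Q_j(1,1)=G'(1)>0$. Now let $d=1$ and $Q_j(0,0)=0$.

If $\deg Q_j=1$, then $Q_j$ is a multiple of $z_1-\omega z_2$, so $G(\omega z)=G(z)$. Thus $\omega^k=1$ for all $k\in S$, which forces $\omega=1$ and contradicts $Q_j(1,1)\ne0$.

If $\deg Q_j=2$, its top part is a product $l_1l_2$ of independent linear forms. Therefore $Q_j=(l_1+\alpha_1)(l_2+\alpha_2)-\alpha_1\alpha_2$ for some constants $\alpha_1,\alpha_2$. Irreducibility gives $\alpha_1\alpha_2\ne0$, and (a) holds with $\lambda_i=1+l_i/\alpha_i$.

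If $\deg Q_j\ge3$, the curve $Q_j=0$ has at least three points at infinity. Its normalisation is a compact Riemann surface with at least three points removed, and so is covered by the unit disc. A non-constant holomorphic map from $\C$ to the curve would lift to the normalisation and then to the disc, contradicting Liouville's theorem.
\end{proof}

\textbf{1. One factor is small on each large disc.} We have $|F(z)|,|H(z)|\le e^{|\Im z|}$. Hence $\Phi_j=Q_j(F,H)$ satisfies $|\Phi_j(z)|\le Ce^{K|\Im z|}$. The product $\prod_j\Phi_j=G(F)-G(H)$ has exponential type at most $K$, so its modulus is at most $e^{-L+K|\Im z|}$.

Fix $u_0\in\R$. On the circle $|z-u_0|=2R$ we have $\sum_j\log|\Phi_j|\le-L/2$. For some $j=j(u_0)$, the mean of $\log|\Phi_j|$ over this circle is therefore at most $-L/(2K)$. Since $2KR=L/(12K)$, Lemma~\ref{lem:two}(i) gives
\begin{equation}\label{onefactor}
\log|\Phi_j|\le C+2KR-\frac{L}{6K}\le-R\qquad\text{on }\D(u_0,R).
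\end{equation}
As $\Phi_j(0)=Q_j(1,1)$, Lemma~\ref{lem:curve} shows that $j(0)=0$ for large $L$. This proves (i).

\medskip
\textbf{2. Reduction to two cases.} Let $d=1$. It suffices to prove $|D|\le1$ on $\D(u_0,R/8)$ for every real $u_0$. This follows from (i) if $|u_0|\le3R/4$, and from \eqref{onefactor} if $j(u_0)=0$. In the remaining case $j\ge1$ and
\begin{equation}\label{segment}
|F|+|H|\le CL^{-1-\beta}\qquad\text{on }[u_0-R/2,\,u_0+R/2].
\end{equation}
Together with \eqref{onefactor}, this forces $Q_j(0,0)=0$ for large $L$. So (a) or (b) of Lemma~\ref{lem:curve} applies.

\medskip
\textbf{3. Case (a).} By \eqref{onefactor}, the functions $\lambda_i(F,H)$ have no zeros in $\D(u_0,R)$. Write $\lambda_i(F,H)=e^{\psi_i}$ there. We can choose the branches so that $|\psi_i|\le CL^{-1-\beta}$ on the segment in \eqref{segment}. Since $\Re\psi_i\le R+C$, the Borel--Carath\'eodory inequality gives $|\psi_i|\le CL$ on $\D(u_0,R/2)$. By Lemma~\ref{lem:two}(ii), $|\psi_i|\le CL^{-\beta/2}$ on $\D(u_0,R/6)$. Both $F$ and $H$ are fixed linear combinations of $e^{\psi_1}-1$ and $e^{\psi_2}-1$. Hence $|D|\le1$ on this disc for large $L$.

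\medskip
\textbf{4. Case (b).} Suppose that the claim fails for a sequence $L_\nu\to\infty$ of close pairs and centres $u_\nu$, all with the same $j$. On the unit disc put $A_\nu(\zeta)=F_\nu(u_\nu+R_\nu\zeta)$ and $B_\nu(\zeta)=H_\nu(u_\nu+R_\nu\zeta)$. Then $Q_j(A_\nu,B_\nu)\to0$ uniformly.

If $(A_\nu)$ were not normal, Zalcman's lemma would give a subsequence of rescalings $A_\nu(\zeta_\nu+\rho_\nu\zeta)$ converging to a non-constant entire function $A$. By \eqref{proper} and Montel's theorem, the same rescalings of $B_\nu$ would converge to an entire function $B$ along a further subsequence. Then $Q_j(A,B)=0$, contrary to (b).

Thus $(A_\nu)$ is normal, and by the same argument so is $(B_\nu)$. Both sequences tend to zero on $[-1/2,1/2]$ by \eqref{segment}, and hence locally uniformly in the disc. This contradicts the assumption that $|A_\nu-B_\nu|>1$ somewhere in $\D(0,1/8)$. \qed

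\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale so that $b=1$. Put $L=\frac14\log n$, $R=L/(24K^2)$ and $h=R/8=2c_K\log n$. By Lemma~\ref{lem:red}, it is enough to consider an $L$-close pair.

(i) By Theorem~\ref{thm:strip}(i), we may take $U=R$ in Lemma~\ref{lem:red}.

(ii) On the half-strip $\{z=u+\ii y:u>0,\ |y|<h\}$, the function
\[
\log|D(z)|+R\,e^{-\pi u/(2h)}\cos\frac{\pi y}{2h}
\]
is subharmonic and bounded above. By Theorem~\ref{thm:strip}, it is non-positive on the boundary, and therefore inside. For $0<u<U:=(h/\pi)\log L$ we get $|D(u)|\le\exp(-RL^{-1/2})\le U^{-1-\beta}$. Here $U\asymp\log n\,\log\log n$.

(iii) In the upper half-plane $|F|,|H|\le1$, so $|G(F)-G(H)|\le e^{-L}$ there. For $y\ge0$ the numbers $F(\ii y)$ and $H(\ii y)$ lie in $[0,1]$. Since $G(s)-G(t)\ge\pp_m(s-t)^m$ for $1\ge s\ge t\ge0$, we obtain
\[
|D(\ii y)|\le(e^{-L}/\pp_m)^{1/m}\le e^{-R},\qquad y\ge0 .
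\]
By Theorem~\ref{thm:strip}, the bound $e^{-R}$ also holds for $-h\le y\le0$, and $|D|\le2$ on $\{\Im z\ge-h\}$. The maximum principle on the quadrant $\{\Re z>0,\ \Im z>-h\}$ now gives
\[
\log|D(z)/2|\le-\frac{2R}{\pi}\arg(z+\ii h).
\]
In particular, $|D(u)|\le2\exp(-Rh/(2u))$ for $u\ge h$. Put
\[
U=\frac{Rh}{4(1+\beta)\log L}\asymp\frac{(\log n)^2}{\log\log n}.
\]
Then $|D|\le2L^{-2(1+\beta)}\le2U^{-1-\beta}$ on $[h,U]$, and the interval $(0,h)$ is covered by Theorem~\ref{thm:strip}(i).

(iv) The function $e^{-\ii az}D(z)$ is bounded on $\{\Im z\ge-h\}$, and its modulus is at most $e^{-ah}$ on the boundary line. Hence $|D|\le e^{-ah}$ on $\R$. Take $U=e^{ah/(1+\beta)}$, so that $U^{-2\beta}=n^{-2c_K\vartheta a}$.

(v) Let $\gamma=\min(\beta,1)$ and $U=e^{h|x|/(1+\gamma)}$, so that $U\ge h$ for large $n$. Write
\[
2\pi\bigl(f(x)-g(x)\bigr)=\int_\R e^{-\ii ux}D(u)e^{-u^2/U^2}\,du+\int_\R e^{-\ii ux}D(u)\bigl(1-e^{-u^2/U^2}\bigr)\,du .
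\]
The second integral is $O(U^{-\gamma})$. In the first, move the path to the line $\Im z=-h\operatorname{sign}x$. By Theorem~\ref{thm:strip}(ii), this integral is $O(Ue^{-h|x|})=O(U^{-\gamma})$. Since $2\gamma/(1+\gamma)\ge\vartheta/2$, we have $U^{-2\gamma}\le n^{-c_K\vartheta|x|}$. \qed

\begin{remark}\label{rem:geom}
For Example~\ref{ex:geom}, use the cubic polynomial \eqref{geom} in place of $G(z_1)-G(z_2)$ in the proof of Theorem~\ref{thm:strip}. Its value at $(F,H)$ has modulus at most $4e^{-L}$ on $\R$. Its second factor is of type (a) and does not vanish at $(1,1)$. So Steps 1--3 apply with $K=3$, and the proof of Theorem~\ref{thm:upper} is unchanged.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

For a power series $P(z)=\sum_{j\ge1}\alpha_jz^j$ and a complex function $t\in L^1(\R)$, write $P(t)=\sum_j\alpha_jt^{*j}$ whenever $\sum_j|\alpha_j|\|t\|_1^j<\infty$. Thus $\phi_{P(t)}=P(\phi_t)$, and $G(p_\xi)$ is the density of $X$. We use the maps $\sigma_\omega$, the radius $\rho$ and the kernel $\kappa=\kappa_{w,\ell}$ of Appendix~\ref{app:B}, with
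\[
\ell=\lceil2\log n\rceil,\qquad 0<w\le(b-a)/8,\qquad V=6\ell/w .
\]
The width $w$ may depend on $n$. We first reduce the problem to finding two high-frequency perturbations with almost the same image under $G$.

\begin{lemma}\label{lem:twopoint}
For each large $n$, let $t,s$ be continuous complex functions that vanish outside $[a+3w,b-3w]$. Suppose that $v=t$ and $v=s$ satisfy
\begin{equation}\label{cond}
\|v\|_\infty=o(w^\beta),\qquad |\phi_v(u)|\le(1+|u|)^{-1-\beta}\ \ (u\in\R),\qquad \sup_{u\le V}|\phi_v(u)|=O(n^{-2}),
\end{equation}
and that
\begin{equation}\label{match}
\|G(t)-G(s)\|_1=o(1/n).
\end{equation}
If $M\ge M_0(\beta,I)$ and $\varepsilon_n:=|\Re(t-s)(x_0)|\gtrsim1/n$ at a point $x_0$, which may depend on $n$, then $\RR_n(x_0)\gtrsim\varepsilon_n^2$. This remains true under \eqref{zerofree}.
\end{lemma}

\begin{proof}
Let $f_*$ be the density proportional to $((x-a-w)(b-w-x))_+^\beta$. The Fourier transform of $(1-x^2)_+^\beta$ is a multiple of $|u|^{-\beta-1/2}J_{\beta+1/2}(|u|)$, where the Bessel function is $O(|u|^{-1/2})$. Hence $|\phi_{f_*}(u)|\le M_1(1+|u|)^{-1-\beta}$ with $M_1=M_1(\beta,I)$. The density $f_0=f_**\kappa$ belongs to $\CC_I(\beta,M_1)$ and is at least $cw^\beta$ on $[a+3w,b-3w]$. By \eqref{kernel}, $|\phi_{f_0}(u)|\le n^{-4}$ for $|u|\ge V$. Put
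\[
f=\bigl(1-2\Re\phi_t(0)\bigr)f_0+t+\bar t,\qquad g=\bigl(1-2\Re\phi_s(0)\bigr)f_0+s+\bar s .
\]
For large $n$, these are densities in $\CC_I(\beta,2M_1+2)$, and they are strictly positive on $[a+3w,b-3w]$. Also $|f(x_0)-g(x_0)|=2\varepsilon_n+O(n^{-2})$. We set $M_0=2M_1+3$.

Let $e_1=f_0$, $e_2=t$ and $e_3=\bar t$. Their $L^1$ norms are at most one. For $i\ne j$ and every real $u$, one of $\phi_{e_i}(u),\phi_{e_j}(u)$ is $O(n^{-2})$, and the other is $O((1+|u|)^{-1-\beta})$. Since $e_i*e_j$ is supported in $[2a,2b]$, Plancherel's identity gives $\|e_i*e_j\|_1=O(n^{-2})$. Therefore $\|(f-e_i)*e_i\|_1=O(n^{-2})$. The remainders $r_k=f^{*k}-\sum_ie_i^{*k}$ satisfy $\|r_1\|_1=O(n^{-2})$ and
\[
r_{k+1}=f*r_k+\sum_{i=1}^3(f-e_i)*e_i^{*k}.
\]
By induction, $\|r_k\|_1\le Ckn^{-2}$. As $\E[N]<\infty$, it follows that
\[
\bigl\|G(f)-G(f_0)-2\Re G(t)\bigr\|_1=O(n^{-2}).
\]
The same holds for $g$ and $s$, so $\|G(f)-G(g)\|_1=o(1/n)$. The total variation distance between the two laws of $(X_1,\dots,X_n)$ thus tends to zero. Le Cam's two-point method \citep[Theorem~2.2]{Tsybakov} gives $\RR_n(x_0)\gtrsim\varepsilon_n^2$.

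To arrange \eqref{zerofree}, fix a real function $\psi$ supported in the middle quarter of $I$, such that $\phi_\psi$ has no real zeros and is $O(|u|^{-4-\beta})$. A translate of a high convolution power of $e^x\mathbf 1_{[0,\epsilon]}(x)$, with $\epsilon$ small, has these properties. For sufficiently small $\alpha\in\R^2$, the function $f+\alpha_1\psi'+\alpha_2\psi''$ is a density in $\CC_I(\beta,M_0)$. Its characteristic function is
\[
\phi_f(u)-(\ii u\alpha_1+u^2\alpha_2)\phi_\psi(u).
\]
Given $z_0\in\C$ and $u\ne0$, this equals $z_0$ for exactly one $\alpha$, which depends smoothly on $u$. So the parameters $\alpha$ for which $z_0$ is attained at some $u\ne0$ form a null set. The characteristic function of a density has modulus less than one for $u\ne0$. Moreover, $zG'(z)$ has countably many zeros in the open unit disc, and $G'(1)>0$. Hence \eqref{zerofree} holds for almost every small $\alpha$. Perturb $f$ and $g$ in this way, with $|\alpha|\le n^{-2}$. Since $G$ is $\E[N]$-Lipschitz on the unit ball of $L^1$, the preceding estimates are unaffected.
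\end{proof}

\textbf{1. A wave packet.} Let $2V\le U\le n$ and $\delta=c_0U^{-1-\beta}$, where $c_0>0$ is a small constant. Define
\begin{equation}\label{packet}
t(x)=\frac{\delta\,\kappa(x-x_0)}{2\pi\kappa(0)}\int_U^{2U}e^{-\ii v(x-x_0)}\,dv,
\qquad\text{so that}\qquad
\phi_t(u)=\frac{\delta e^{\ii ux_0}}{2\pi\kappa(0)}\int_U^{2U}\phi_\kappa(u-v)\,dv .
\end{equation}
The function $t$ is supported in $[x_0-w,x_0+w]$, and
\[
\|t\|_\infty=t(x_0)=\frac{\delta U}{2\pi}\asymp U^{-\beta},\qquad \|t\|_1\lesssim\delta\log U\to0,\qquad|\phi_t|\le\delta .
\]
Since $Uw\ge12\ell$, we have $\|t\|_\infty=o(w^\beta)$. If $u$ is at distance $y\ge V$ from $[U,2U]$, then \eqref{kernel} gives $|\phi_t(u)|\le\delta n^{-2}(V/y)^{2\ell}$. In particular, $|\phi_t(u)|\le n^{-2}$ for $u\le V$, and $|\phi_t(u)|\le\delta(U/|u|)^{1+\beta}$ for $|u|\ge4U$. Hence
\[
|\phi_t(u)|\le5^{1+\beta}c_0(1+|u|)^{-1-\beta},\qquad u\in\R .
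\]

Now let $P(z)=\sum_{j\ge1}\alpha_jz^j$ be a polynomial with $\sum_j|\alpha_j|\rho^j$ bounded uniformly in $n$. Then
\begin{equation}\label{inherit}
|\phi_{P(t)}|\le C|\phi_t|,\qquad \|P(t)-\alpha_1t\|_\infty\le C\|t\|_\infty\|t\|_1=o(U^{-\beta}).
\end{equation}
So $t$ and $P(t)$ satisfy \eqref{cond} if $c_0$ is small enough.

We mainly use the Taylor polynomial $P_J$ of degree $J\ge1$ of $\sigma_\omega$, with $\omega=e^{2\pi\ii/m}$. The power series $G-G\circ P_J=G\circ\sigma_\omega-G\circ P_J$ vanishes at the origin to order at least $J+m$. By \eqref{majorant}, the moduli of its coefficients, weighted by $\rho^j$, sum to at most $2$. Thus, for $s=P_J(t)$,
\begin{equation}\label{trunc}
\|G(t)-G(s)\|_1\le2\bigl(\|t\|_1/\rho\bigr)^{J+m},\qquad
\Re(t-s)(x_0)=\bigl(1-\Re\omega+o(1)\bigr)t(x_0)\asymp U^{-\beta}.
\end{equation}
In Steps 2--4 it remains to check the supports and \eqref{match}.

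\medskip
\textbf{2. Part (i).} Take $x_0=x$, a fixed $w$ with $a+4w\le x\le b-4w$, and $U=2V\asymp\log n$. For $s=e^{2\pi\ii/d}t$ we have $G(s)=G(t)$ and $\varepsilon_n\asymp U^{-\beta}$.

\medskip
\textbf{3. Part (iii).} Take
\[
J=\Bigl\lceil\frac{2\log n}{\log\log n}\Bigr\rceil,\qquad w=\frac b{8J},\qquad x_0=4w,\qquad U=2V\asymp\frac{(\log n)^2}{\log\log n}.
\]
Then $t$ and $s=P_J(t)$ are supported in $[3w,5Jw]\subset[3w,b-3w]$. For large $n$ we have $\|t\|_1/\rho\le1/\log n$. The error in \eqref{trunc} is therefore at most $2n^{-2}$.

\medskip
\textbf{4. Parts (iv) and (v).} Let $\max(a,0)<x<b$ and $J=\lceil b/x\rceil-1$, so that $J\ge1$ and $Jx<b$. Take $x_0=x$ and a fixed $w$ with $\max(a,0)+4w\le x$ and $J(x+w)\le b-3w$. Then $t$ and $s=P_J(t)$ are supported in $[a+3w,b-3w]$. Choose $U^{1+\beta}=n^{1/(J+1)}$. Since $m\ge2$, the error in \eqref{trunc} is $o(1/n)$. Consequently,
\[
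\RR_n(x)\gtrsim n^{-\vartheta/\lceil b/x\rceil}.
\]
This proves (v). For (iv), choose $x>a$ so close to $a$ that $\lceil b/x\rceil=\lceil b/a\rceil$.

\medskip
\textbf{5. Part (ii).} Here we replace \eqref{packet} by a perturbation centred at the origin, with tails of order $e^{-V|x|}$. Such tails are preserved by $\sigma_\omega$. Take $x_0=0$, $w=|a|/5$, $U=V\log(3\ell)\asymp\log n\,\log\log n$ and $\delta=c_0U^{-1-\beta}$. Put
\[
A(z)=\delta\exp\Bigl(-e^{(U-z)/V}-\frac{z^2}{U^2}\Bigr).
\]
On the strip $|\Im z|\le V$ we have $\Re e^{(U-z)/V}>0$, and hence $|A(z)|\le e\delta\,e^{-(\Re z)^2/U^2}$. On the real line $A$ is positive. It is at least $e^{-5}\delta$ on $[U,2U]$, and at most $e^{-3\ell/e}\le n^{-2}$ on $(-\infty,V]$.

Let $\omega=e^{2\pi\ii/m}$, and define $t_0,s_0$ by $\phi_{t_0}=A$ and $\phi_{s_0}=\sigma_\omega(A)$. The function $\sigma_\omega(A)$ is holomorphic on the strip and bounded there by $|A|/\rho$. Moving the path in the inversion formula to the edges of the strip gives
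\[
|t_0(x)|+|s_0(x)|\le C\delta Ue^{-V|x|},\qquad x\in\R .
\]
In particular, both $L^1$ norms tend to zero. We have $G(t_0)=G(s_0)$, because the Fourier transforms agree. Moreover, $t_0(0)$ is positive and of order $\delta U$, and $s_0(0)=\omega t_0(0)+O(\delta^2U)$.

Fix a smooth function $0\le\chi\le1$ that equals one on $[-w,w]$ and vanishes outside $[-2w,2w]\subset[a+3w,b-3w]$. Put $t=\chi t_0$ and $s=\chi s_0$. Then
\[
\|t-t_0\|_1+\|s-s_0\|_1\lesssim e^{-Vw}\le n^{-2}.
\]
This gives \eqref{match} and the last condition in \eqref{cond}. The first condition holds because $w$ is fixed and $\delta U\to0$. The second holds for small $c_0$, because $|\phi_t|+|\phi_s|\le C|\phi_\chi|*A$, the function $\phi_\chi$ decreases rapidly, and $A(u)\le Cc_0(1+|u|)^{-1-\beta}$. Lemma~\ref{lem:twopoint} applies with $\varepsilon_n\asymp U^{-\beta}$. \qed

\subsection{Proof of Theorem~\ref{thm:unb}}

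\textbf{1. Selecting a branch in the upper half-plane.} Let $a>0$, and consider an $L$-close pair. For $\Im z\ge0$ we have $|F(z)|,|H(z)|\le e^{-a\Im z}$ and $|G(F)-G(H)|\le e^{-L}$. Define $y_0$ by $e^{-ay_0}=\rho$. On $\{\Im z\ge y_0\}$, the functions
\[
\Psi_\omega=H-\sigma_\omega(F),\qquad\omega^m=1,
\]
are holomorphic and bounded by $2$. By \eqref{localfact}, $\prod_\omega|\Psi_\omega|\le Ce^{-L}$ there.

Let $\Gamma\ge1$ be a constant, to be fixed below, and let $Y=\eta L$ with a constant $\eta>0$. Fix $u_0\in\R$. The Poisson integral of the boundary values of $\log|\Psi_\omega/2|$ is a non-positive harmonic majorant of this function on $\{\Im z>y_0\}$, or else $\Psi_\omega\equiv0$. For some $\omega$, it is at most $C-L/m$ at the point $u_0+\ii Y$. By Harnack's inequality, for large $L$,
\[
|\Psi_\omega(u+\ii Y)|\le e^{-c_\Gamma L}\qquad\text{for }|u-u_0|\le2\Gamma Y,
\]
where $c_\Gamma>0$ depends on $\Gamma$ and $m$, but not on $\eta$. Taking $\eta=c_\Gamma/\Gamma$, we obtain
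\begin{equation}\label{branch}
|\Psi_\omega(u+\ii Y)|\le e^{-\Gamma Y}\qquad\text{for }|u-u_0|\le2\Gamma Y .
\end{equation}

To return to the real line, note that $|e^{-\ii bz}D(z)|\le2e^{bY}$ on $\{\Im z\le Y\}$. Seen from a real point $u_1$, the boundary segment $\{u+\ii Y:|u-u_1|\le\Gamma Y\}$ has harmonic measure at least $1/2$. Therefore
\begin{equation}\label{descent}
|D(u_1)|\le2e^{bY}\sup_{|u-u_1|\le\Gamma Y}|D(u+\ii Y)|^{1/2}.
\end{equation}

\medskip
\textbf{2. Part (i).} Take $\Gamma=2(b+1)$ and $u_0=0$. The numbers $F(\ii Y)$ and $H(\ii Y)$ lie in $[e^{-bY},e^{-aY}]$. Since $\sigma_\omega(z)=\omega z+O(z^2)$, we have $|\Psi_\omega(\ii Y)|\ge ce^{-bY}$ for $\omega\ne1$. Thus \eqref{branch} holds with $\omega=1$, and $\Psi_1=-D$. By \eqref{descent}, $|D|\le2e^{-Y}$ on $[-\Gamma Y,\Gamma Y]$. Apply Lemma~\ref{lem:red} with $U=Y\asymp\log n$.

\medskip
\textbf{3. Part (ii).} For $\omega\ne1$, write $\sigma_\omega(z)=\omega z+\tau_\omega(z)$. By Appendix~\ref{app:B}, $\tau_\omega$ has a zero of finite order, at least $r$, at the origin. Let $j_*$ be the largest of these orders, and put
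\[
w=\frac{ra-b}2,\qquad\mu=\min\Bigl(1,\frac w3\Bigr),\qquad\Gamma=\frac{4j_*(b+1)}\mu,\qquad V=\Gamma Y .
\]
We claim that, for every real $u_0$,
\begin{equation}\label{claim}
|D(u+\ii Y)|\le e^{-\mu V/(2j_*)}\qquad\text{for }|u-u_0|\le V .
\end{equation}
Then \eqref{descent} gives $|D|\le2e^{-Y}$ on $\R$, and Lemma~\ref{lem:red} with $U=e^{Y/(1+\beta)}$ proves (ii).

If \eqref{branch} holds with $\omega=1$, the claim is immediate. Otherwise write $\Psi_\omega=(H-\omega F)-\tau_\omega(F)$. On the line $\Im z=Y$, the first term is the Fourier transform of a finite measure on $[a,b]$, and the second is that of a finite measure on $[ra,\infty)$. These sets are disjoint, so the terms can be separated.

Let $\ell=\lfloor wV/6\rfloor$ and $\chi=\mathbf 1_{[a-w,b+w]}*\kappa_{w,\ell}$. Then $\chi=1$ on $[a,b]$ and $\chi=0$ on $[ra,\infty)$. Hence
\[
(H-\omega F)(u+\ii Y)=\frac1{2\pi}\int_\R\phi_\chi(v)\,\Psi_\omega(u-v+\ii Y)\,dv .
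\]
Let $|u-u_0|\le V$. Use \eqref{branch} for $|v|\le V$, and use \eqref{kernel} and $|\Psi_\omega|\le2$ for $|v|>V$. This gives $|H-\omega F|\le CVe^{-\mu V}$ at $u+\ii Y$. By \eqref{branch}, $\tau_\omega(F)$ obeys a bound of the same form. Since $|F|\le e^{-aY}\to0$, we have $|F|^{j_*}\le C|\tau_\omega(F)|$ at this point. Now $|D|\le|H-\omega F|+2|F|$ yields \eqref{claim} for large $L$.

\medskip
\textbf{4. Part (iii).} Fix $0<q<1/r$. Consider a Galton--Watson tree in which a vertex has $r$ children with probability $q$, and none otherwise. It is subcritical with bounded offspring, so its size has a finite exponential moment. Its number of leaves takes exactly the values $1+j(r-1)$, $j\ge0$, and has a generating function $W$ satisfying
\[
W(z)=(1-q)z+qW(z)^r .
\]
Let $G=W^m$. The two smallest values of this count are $m$ and $m'$. Near the origin, $W$ is the inverse of the polynomial $P(z)=(z-qz^r)/(1-q)$. With $\omega=e^{2\pi\ii/m}$, it follows that
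\[
G(P(z))=z^m=G(P(\omega z))\qquad\text{for small }z.
\]

Return to the notation of Subsection~\ref{sec:lowerproof}. Let $a_+=\max(a,0)$. Since $b>ra_+$, we can fix $w$ with $r(a_++5w)\le b-3w$. Let $t_0$ be the packet \eqref{packet} with $x_0=a_++4w$ and $U=2V\asymp\log n$. The functions $t=P(t_0)$ and $s=P(\omega t_0)$ are supported in $[a+3w,b-3w]$, and $G(t)=G(s)$. By \eqref{inherit}, they satisfy \eqref{cond}, and $\Re(t-s)(x_0)\asymp U^{-\beta}$. Lemma~\ref{lem:twopoint} completes the proof. \qed

\appendix

\section{Facts from complex analysis}

We use the following classical results; see \citet{Ransford} and \citet{Boas} for the first three.
\begin{itemize}
\item \emph{Maximum principle.} Let a subharmonic function be bounded above on a half-plane, quadrant, half-strip or half-disc. If its upper limit is non-positive at all but finitely many boundary points, then it is non-positive.
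\item \emph{Exponential type.} An entire function $\Phi$ of exponential type at most $K$ satisfies $|\Phi(z)|\le e^{K|\Im z|}\sup_\R|\Phi|$.
\item \emph{Borel--Carath\'eodory inequality.} If $\psi$ is holomorphic and $\Re\psi\le A$ on $\D(z_0,R)$, with $A\ge0$, then $|\psi|\le2A+3|\psi(z_0)|$ on $\D(z_0,R/2)$.
\item \emph{Zalcman's lemma} \citep{Zalcman}. Suppose that a sequence $(A_\nu)$ of holomorphic functions on the unit disc is not normal, the limit $\infty$ being allowed. Then, along a subsequence, there are points $\zeta_\nu$ in a compact subset of the disc and positive numbers $\rho_\nu\to0$ such that $A_\nu(\zeta_\nu+\rho_\nu\zeta)$ converges locally uniformly on $\C$ to a non-constant entire function.
\end{itemize}

\begin{lemma}\label{lem:two}
\begin{enumerate}
\item[(i)] Let $\Phi$ be entire and $A,B\ge0$. If $\log|\Phi|\le A$ on $\D(z_0,2R)$, and the mean of $\log|\Phi|$ over the boundary circle is at most $-B$, then $\log|\Phi|\le A-B/3$ on $\D(z_0,R)$.
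\item[(ii)] Let $\Phi$ be holomorphic with $|\Phi|\le A$ on $\D(z_0,R)$. If $|\Phi|\le B\le A$ on the horizontal diameter, then $|\Phi|\le\sqrt{AB}$ on $\D(z_0,R/3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), bound the non-positive subharmonic function $\log|\Phi|-A$ by its Poisson integral. The normalised Poisson kernel is at least $1/3$ on the smaller disc. For (ii), take $z_0=0$ and $R=1$. In the upper half-disc, the harmonic measure of the arc is $\frac2\pi\arg\frac{1+z}{1-z}\le\frac4\pi\arctan|z|$, which is less than $1/2$ for $|z|\le1/3$. Apply the maximum principle, and argue in the same way in the lower half-disc.
\end{proof}

\section{Local symmetries of $G$ and a smoothing kernel}\label{app:B}

Near the origin, $G=\pp_mT^m$ with a holomorphic function $T(z)=z+O(z^2)$. For $\omega^m=1$ put
\[
\sigma_\omega(z)=T^{-1}(\omega T(z))=\sum_{j\ge1}\sigma_{\omega,j}z^j .
\]
Then $\sigma_{\omega,1}=\omega$ and $G\circ\sigma_\omega=G$. If $N$ is not constant, then $T(z)=z+O(z^r)$, and hence $\sigma_\omega(z)=\omega z+O(z^r)$. The identity $\sigma_\omega(z)\equiv\omega z$ would imply $\omega^k=1$ for all $k\in S$. It therefore fails if $d=1$ and $\omega\ne1$.

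We have $G(z_2)-G(z_1)=\pp_m\prod_\omega\bigl(T(z_2)-T(\sigma_\omega(z_1))\bigr)$, and $T$ is bi-Lipschitz near zero. So we can fix $\rho\in(0,1)$ such that every $\sigma_\omega$ is holomorphic on $\D(0,2\rho)$ and
\begin{gather}
\sum_{j\ge1}|\sigma_{\omega,j}|\rho^j\le1,\label{majorant}\\
\prod_{\omega^m=1}|z_2-\sigma_\omega(z_1)|\le C\,|G(z_1)-G(z_2)|\qquad\text{for }|z_1|,|z_2|\le\rho.\label{localfact}
\end{gather}

For $w>0$ and an integer $\ell\ge1$, let $\kappa=\kappa_{w,\ell}$ be the density of a sum of $2\ell$ independent variables, each uniform on $[-w/(2\ell),w/(2\ell)]$. Such convolutions are a classical source of cut-off functions \citep[Sections~1.3--1.4]{Hormander}. The kernel is supported in $[-w,w]$, and for any $V\ge6\ell/w$,
\begin{equation}\label{kernel}
0\le\phi_\kappa(u)=\Bigl(\frac{\sin(wu/(2\ell))}{wu/(2\ell)}\Bigr)^{2\ell}\le e^{-2\ell}\Bigl(\frac V{|u|}\Bigr)^{2\ell},\qquad u\ne0 .
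\end{equation}
Since $\phi_\kappa\ge0$, we have $(2\pi)^{-1}\int\phi_\kappa=\kappa(0)=\max\kappa\ge1/(2w)$.

\end{document}
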